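# A Short Proof of the Failure Probability Bound for the Biased Gamma Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose the rate $a$ of a gamma random variable $R$ with shape $k>1$ is to be estimated within relative error $\varepsilon\in(0,1)$. Feng, Huber, and Ruan gave a biased estimate proportional to $1/R$, with an explicit bound on its failure probability that decays exponentially in $k-1$ at rate $\varepsilon^2/2+11\varepsilon^4/36$. This note gives a short proof of their full theorem, with the same constants. The idea is to work with the midpoint of the two thresholds at which the estimate fails. The leading factor of the bound is then controlled by convexity, and the exponential rate by multiplying together the equal rates of the two tails. Beyond elementary calculus, only Stirling's lower bound is used.

## 1 Introduction

Suppose a positive number $a$ is to be estimated from simulation output, and the user names a tolerance $\varepsilon\in(0,1)$ for the relative error in advance.

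**Definition 1.** The *failure probability* of an estimate $\hat a$ is $\mathbb{P}(|\hat a/a-1|>\varepsilon)$.

Here $\mathsf{Gamma}(k,a)$ denotes the distribution with density $a^kx^{k-1}e^{-ax}/\Gamma(k)$ on $x>0$. If $R$ has this distribution, then the law of $aR$ is free of $a$. The same is therefore true of the failure probability of any fixed multiple of $1/R$.

### 1.1 Gamma based estimates

A sum of $k$ independent exponentials of rate $a$ is $\mathsf{Gamma}(k,a)$. Huber showed how to produce such a variable from a stream of Bernoulli [4] or Poisson [3] draws with mean $a$, giving the unbiased estimate $(k-1)/R$. Its failure probability is bounded in [4] by Chernoff's method.

Feng, Huber, and Ruan [2] divided this estimate by a constant $c$, chosen so that the two tails decay at the same exponential rate. Their constant and their bound are used again in [5]. Up to scale, the resulting thresholds had appeared earlier in the work of Mendo and Hernando on inverse binomial sampling [7, Eq. (2.5)].

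### 1.2 Main result

The following is Theorem 1 of [2], with the ranges of the parameters made explicit. The shape $k$ need not be an integer.

**Theorem 1 (Feng, Huber, and Ruan).** *Fix $a>0$, $k>1$, and $0<\varepsilon<1$. For $R\sim\mathsf{Gamma}(k,a)$, put*

$$c=\frac{2\varepsilon}{(1-\varepsilon^2)\ln(1+2\varepsilon/(1-\varepsilon))},\qquad \hat a_c=\frac{k-1}{cR},$$

$$c_1=\frac{1}{c(1-\varepsilon)},\qquad c_2=\frac{1}{c(1+\varepsilon)},\qquad b(t)=te^{1-t}.$$

*Then $b(t)<1$ for $t\ne1$, the numbers $b(c_1)$ and $b(c_2)$ have a common value $b_*$, and*

$$
\begin{aligned}
\mathbb{P}\left(\left|\frac{\hat a_c}{a}-1\right|>\varepsilon\right)
&\le \frac{1}{\sqrt{2\pi(k-1)}}\left[\left|\frac{c_1}{c_1-1}\right|+\left|\frac{c_2}{c_2-1}\right|\right]b_*^{\,k-1}\\
&\le \sqrt{\frac{2}{\pi\varepsilon^2(k-1)}}\exp\left(-(k-1)\left(\frac{\varepsilon^2}{2}+\frac{11\varepsilon^4}{36}\right)\right).
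\end{aligned}
$$

Section 2 proves the theorem without using any result of [2]. Section 2.1 compares the argument with the one in [2], which is the only earlier proof I know of.

## 2 Bounding the failure probability

Write $r=k-1$ and $\phi(t)=t/|t-1|$. Since $b'(t)=(1-t)e^{1-t}$, the function $b$ increases strictly up to $b(1)=1$ and decreases strictly afterwards. In particular $b(t)<1$ for $t\neq 1$.

The one outside fact needed is Stirling's lower bound ([8, Eq. 5.6.1]; see also [6]):

$$\Gamma(r+1)\ge\sqrt{2\pi r}\,(r/e)^r\qquad\text{for all real } r>0.$$

**Lemma 1.** *Let $X\sim\mathsf{Gamma}(r+1,r)$. Let $A=(t,\infty)$ if $t>1$, and $A=(0,t)$ if $0<t<1$. Then*

$$\mathbb{P}(X\in A)\le\frac{\phi(t)\,b(t)^r}{\sqrt{2\pi r}}.$$

*Proof.* The density of $X$ is $r(r/e)^r\,b(x)^r/\Gamma(r+1)$, which is at most $r\,b(x)^r/\sqrt{2\pi r}$ by Stirling's bound. Write $x\in A$ as $x=ts$, and put $u=|s-1|$. Since $s-1$ and $t-1$ have the same sign and $b(s)\le1$,

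$$b(ts)=b(t)\,b(s)\,e^{-(t-1)(s-1)}\le b(t)\,e^{-|t-1|u}.$$

Hence

$$\mathbb{P}(X\in A)\le\frac{r\,b(t)^r}{\sqrt{2\pi r}}\int_0^\infty e^{-r|t-1|u}\,t\,\mathrm{d}u=\frac{\phi(t)\,b(t)^r}{\sqrt{2\pi r}}.\qquad\square$$

Now turn to the thresholds. By the definition of $c$,

$$c_1=(1+\varepsilon)m,\qquad c_2=(1-\varepsilon)m,$$

where their midpoint is

$$m=\frac{1}{2\varepsilon}\ln\frac{1+\varepsilon}{1-\varepsilon}=1+\frac{\varepsilon^2}{3}+\frac{\varepsilon^4}{5}+\cdots.$$

All coefficients of this series lie in $[0,1]$, so

$$1+\frac{\varepsilon^2}{3}\le m\le\frac{1}{1-\varepsilon^2}.\tag{1}$$

**Lemma 2.** *The thresholds satisfy $0<c_2<1<c_1$ and $\phi(c_1)+\phi(c_2)\le2/\varepsilon$.*

*Proof.* Every $y$ in $I=[1,1/(1-\varepsilon^2)]$ has $0<(1-\varepsilon)y<1<(1+\varepsilon)y$. By (1) this applies to $y=m$.

The function $\phi$ is convex on each of $(0,1)$ and $(1,\infty)$, where it differs from $1/|t-1|$ by a constant. So $g(y)=\phi((1+\varepsilon)y)+\phi((1-\varepsilon)y)$ is convex on $I$. Its values at the two endpoints are

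$$\frac{1+\varepsilon}{\varepsilon}+\frac{1-\varepsilon}{\varepsilon}\qquad\text{and}\qquad\frac1\varepsilon+\frac1\varepsilon.$$

Both equal $2/\varepsilon$, so $g(m)\le2/\varepsilon$. $\square$

**Lemma 3.** *The numbers $b(c_1)$ and $b(c_2)$ are equal, and their common value satisfies $\ln b_*\le-\varepsilon^2/2-11\varepsilon^4/36$.*

*Proof.* Their ratio is $\frac{1+\varepsilon}{1-\varepsilon}e^{-2\varepsilon m}=1$, and their product is $(1-\varepsilon^2)m^2e^{2-2m}$. Therefore

$$b_*=\sqrt{1-\varepsilon^2}\;b(m)\le\sqrt{1-\varepsilon^2}\;b(1+\varepsilon^2/3),\tag{2}$$

where the inequality uses (1) and the fact that $b$ decreases on $[1,\infty)$.

For all $z>-1$ it holds that $\ln(1+z)\le z-z^2/2+z^3/3$, because the right side minus the left is $\int_0^z v^3/(1+v)\,\mathrm{d}v\ge0$. Take logarithms in (2), and apply this at $z=-\varepsilon^2$ and $z=\varepsilon^2/3$:

$$\ln b_*\le\left(-\frac{\varepsilon^2}{2}-\frac{\varepsilon^4}{4}-\frac{\varepsilon^6}{6}\right)+\left(-\frac{\varepsilon^4}{18}+\frac{\varepsilon^6}{81}\right)\le-\frac{\varepsilon^2}{2}-\frac{11\varepsilon^4}{36}.\qquad\square$$

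*Proof of Theorem 1.* Let $X=aR/r\sim\mathsf{Gamma}(r+1,r)$. Then $\hat a_c/a=1/(cX)$, so the estimate fails exactly when $X>c_1$ or $X<c_2$. Since $c_2<1<c_1$, Lemma 1 applies to both events, and adding the two bounds gives the first inequality. Lemmas 2 and 3 give the second. $\square$

### 2.1 Comparison to the original proof

**The first inequality.** In [2] this is reached through Lemmas 3 to 6, starting from differential inequalities for the gamma density on each side of its mode. Lemma 1 above gives the same upper bound for both tails with one integral. Its proof is the familiar tangent line bound for a log-concave density, written in multiplicative form. The lemmas of [2] also state lower bounds, which are not part of the theorem and are not treated here.

**The second inequality.** This is where the main simplification lies. With $L=\ln((1+\varepsilon)/(1-\varepsilon))$, the two quantities to be bounded are

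$$\phi(c_1)+\phi(c_2)=\frac{4\varepsilon^2L}{((1+\varepsilon)L-2\varepsilon)(2\varepsilon-(1-\varepsilon)L)},\qquad \ln b_*=1-\frac{(1+\varepsilon)L}{2\varepsilon}+\ln\frac{(1+\varepsilon)L}{2\varepsilon}.$$

Lemma 7 of [2] bounds them by appealing to their Taylor expansions in $\varepsilon$. The leading terms of those expansions settle the matter only for sufficiently small $\varepsilon$. Covering all of $(0,1)$ by that route requires control of the remainders of both composite functions, and this is not written out in [2].

The proof above expands neither function. The first is bounded by evaluating a convex function at two points. The second splits by (2) into two elementary terms, which also explains the constant $11/36=1/4+1/18$. Both arguments cover every $\varepsilon\in(0,1)$ at once.

**Classical ingredients.** The number $1/m$ is the logarithmic mean of $1-\varepsilon$ and $1+\varepsilon$, and $m\in I$ says that this mean lies between the harmonic and arithmetic means (see [1]). The number $1/b_*$ is Specht's ratio [9] at $(1+\varepsilon)/(1-\varepsilon)$, and the equality in (2) is a way of writing that ratio in terms of means. No novelty is claimed for these facts. The contribution here is their use, together with the convexity argument of Lemma 2, to prove Theorem 1.
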